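# Sharp Dimension-Free Convergence Bounds for GLHSS and Other Block Triangular Splitting Iterations from the Quadratic Numerical Range

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Zheng [J. Comput. Math. 32 (2014) 312–331] analysed the generalized local Hermitian and skew-Hermitian splitting (GLHSS) iteration through a scalar quadratic equation whose coefficients are Rayleigh quotients. We show that equations of this kind control the error at every step, with constants independent of the dimension. We consider two-by-two block splittings whose splitting matrix is block triangular, with Hermitian positive definite diagonal blocks of order at least two. The roots of the scalar equations form the quadratic numerical range, and we bound functions of the iteration matrix in terms of any compact convex set containing it.

In particular, a two-by-two block matrix $T$ with diagonal blocks of order at least two and quadratic numerical radius $\rho_2$ satisfies $\|T^k\|\le Kk\rho_2^{k-1}\|T\|$ with an absolute constant $K$. The factor $k$ is optimal, whereas the known resolvent estimate gives $k^2$. We obtain corresponding bounds for GLHSS with an arbitrary Hermitian positive definite (2,2) block and for preconditioned GMRES. For $\ell\times\ell$ block matrices with diagonal blocks of order at least two, we obtain the optimal factor $k^{\ell-1}$ up to a logarithm.

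## 1. Introduction

We are concerned with the generalized saddle point problem

$$
\mathcal A\begin{bmatrix}x\\y\end{bmatrix}\equiv\begin{bmatrix}A&B^*\\-B&C\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix},\tag{1.1}
$$

where $A\in\mathbb C^{n\times n}$ has a positive definite Hermitian part, $C\in\mathbb C^{m\times m}$ is Hermitian positive definite, and $m,n\ge2$. Applications are surveyed in [3].

Many iterations for such systems come from block triangular splittings. Examples are the SOR-type methods [1], the inexact Uzawa methods [2, 4], and the local Hermitian and skew-Hermitian splitting method of Jiang and Cao [12]. Zhu [23] introduced the GLHSS method for $C=0$, and Fan and Zheng [9] carried it over to positive definite $C$. Their convergence theorem requires $C$ to be a multiple of one of the parameter matrices.

The usual analysis inserts an eigenvector into the iteration and locates the roots of a scalar quadratic equation. This bounds the spectral radius. The iteration matrix is not normal, however, so its spectral radius does not bound the error after $k$ steps. Nor do eigenvalues alone determine the convergence of GMRES [11]. It is therefore natural to ask how much the scalar equations really guarantee.

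Without block structure, the answer is the theory of the numerical range. Berger's power inequality [19] gives $\|T^k\|\le2w(T)^k$, where $w$ is the numerical radius, and the Lumer–Phillips theorem [18] bounds $e^{tT}$. Following Delyon and Delyon [7], Crouzeix [5] bounded every polynomial in $T$ by a constant times its maximum on the numerical range. The constant was lowered to $1+\sqrt2$ in [6] and recently to $2$ by Jin [13] and by Lorist and Schwenninger [17]. But the numerical range of a rapidly convergent GLHSS iteration can extend beyond the unit disc (Example 5.2).

The roots of the scalar quadratic equations form a different set, the *quadratic numerical range* of Langer and Tretter [15]. See [21] for matrix functions and [10] for Krylov methods built on this set. Langer, Markus, Matsaev and Tretter [14] proved that the resolvent grows at most like the inverse square of the distance to it. Cauchy's formula then bounds the $k$th power with a factor $k^2$, although $2\times2$ matrices need only a factor $k$. The usual way to recover the lost power costs a factor proportional to the dimension [16], and under the Kreiss resolvent condition alone almost the whole power can be lost [20]. We know of no earlier dimension-free bound of the right order for the quadratic numerical range.

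In this paper we prove such a bound, for diagonal blocks of order at least two and for every compact convex set containing the quadratic numerical range. It yields block analogues of the three classical theorems above. The main new step shows that, on a convex contour, the two roots can cluster away from the diagonal Rayleigh quotients only near a bounded number of points.

Section 2 describes the iteration and proves the main theorem. Section 3 derives power bounds in three cases, and Section 4 treats preconditioned Krylov subspace methods. Section 5 gives examples showing sharpness, and Section 6 contains closing remarks.

## 2. The GLHSS Iteration and Its Quadratic Numerical Range

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $K$ denotes an absolute constant whose value may change from line to line.

Let $H$ be the Hermitian part of $A$. Let $Q_1$ be Hermitian positive semi-definite, $Q_2$ Hermitian positive definite, and $Q_3\in\mathbb C^{m\times n}$ arbitrary. The GLHSS splitting is

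$$
\mathcal A=\mathcal M-\mathcal N,\qquad \mathcal M=\begin{bmatrix}Q_1+H&0\\Q_3-B&Q_2\end{bmatrix}.
$$

**Algorithm 2.1** (GLHSS [9, 23]). For $k=0,1,2,\dots$, set

$$
\begin{aligned}
x_{k+1}&=x_k+(Q_1+H)^{-1}(f-Ax_k-B^*y_k),\\
y_{k+1}&=y_k+Q_2^{-1}\big((B-Q_3)x_{k+1}+Q_3x_k-Cy_k+g\big).
\end{aligned}
$$

Put $\mathcal D=\operatorname{diag}(Q_1+H,Q_2)$, $\|z\|_{\mathcal D}=\|\mathcal D^{1/2}z\|$, and

$$
M=\mathcal D^{-1/2}\mathcal M\mathcal D^{-1/2},\qquad N=\mathcal D^{-1/2}\mathcal N\mathcal D^{-1/2},\qquad T=M^{-1}N.
$$

The errors $e_k$ satisfy $\|e_k\|_{\mathcal D}\le\|T^k\|\,\|e_0\|_{\mathcal D}$. The same scaling applies to any block triangular splitting matrix with Hermitian positive definite diagonal blocks, and leads to the following class.

**Definition 2.1.** A *triangular pencil* is

$$
X(\lambda)=\lambda M-N=\begin{bmatrix}\lambda-T_1&-U(\lambda)\\-L(\lambda)&\lambda-T_2\end{bmatrix},
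$$

where $T_1,T_2$ have orders $n,m\ge2$, and at least one of the affine functions $U,L$ is constant. For unit vectors $u\in\mathbb C^n$ and $v\in\mathbb C^m$, put $a_u=u^*T_1u$, $d_v=v^*T_2v$ and

$$
p_{u,v}(\lambda)=(\lambda-a_u)(\lambda-d_v)-(u^*U(\lambda)v)(v^*L(\lambda)u).
$$

The *quadratic numerical range* $W^2(X)$ is the set of zeros of all these monic quadratics. Their largest modulus is denoted by $\rho_2$.

For GLHSS, let $\hat A,\hat B,\hat C,\hat Q_3$ be the scaled blocks; for instance, $\hat B=Q_2^{-1/2}B(Q_1+H)^{-1/2}$. Then

$$
p_{u,v}(\lambda)=(\lambda-1+u^*\hat Au)(\lambda-1+v^*\hat Cv)+(u^*\hat B^*v)\,v^*\big(\lambda\hat B-(\lambda-1)\hat Q_3\big)u.\tag{2.1}
$$

If $C=\delta Q_2$ and $v$ is parallel to $\hat Bu$, this is the polynomial in [9, (2.12)].

Transposing $X$, or interchanging its two block rows and its two block columns, gives another triangular pencil. It has the same family of triples $(p_{u,v},a_u,d_v)$, up to exchanging $a_u$ and $d_v$. The words "by symmetry" refer to these operations.

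Fix a triangular pencil and a compact convex set $\Omega\supset W^2(X)$. For $\lambda\notin\Omega$, let $\sigma(\lambda)=\operatorname{dist}(\lambda,\Omega)$, and let $\nu=\nu(\lambda)$ be the unimodular number pointing from the nearest point of $\Omega$ to $\lambda$. Then

$$
\operatorname{Re}\bar\nu(\lambda-z)\ge\sigma(\lambda)\qquad(z\in\Omega).\tag{2.2}
$$

Define $\theta_\lambda(z)=\arg\bar\nu(\lambda-z)\in(-\pi/2,\pi/2)$. For a monic polynomial $p$ with zeros $z_j\in\Omega$, put

$$
\Theta_\lambda(p)=\sum_j\theta_\lambda(z_j).
$$

This is an argument of $\bar\nu^{\deg p}p(\lambda)$. For fixed degree it is continuous in $(\lambda,p)$, and it tends to $0$ uniformly in $p$ as $\lambda\to\infty$.

We need two consequences of the convexity of the numerical range. First, suppose that $Z(\lambda)$ is a monic matrix polynomial and that $w^*Z(\cdot)w$ has its zeros in $\Omega$ for every unit $w$. Then

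$$
|\Theta_\lambda(w^*Zw)-\Theta_\lambda(h^*Zh)|<\pi\qquad(\|w\|=\|h\|=1).\tag{2.3}
$$

Otherwise, by connectedness of the sphere, two such values differ by exactly $\pi$, and $0$ lies in the numerical range of $Z(\lambda)$.

Second, if $0$ is not in the numerical range of a matrix $Z$, then

$$
|w^*Zh|\le|h^*Zw|+2\,|w^*Zw|^{1/2}|h^*Zh|^{1/2}.\tag{2.4}
$$

Indeed, a unimodular multiple of $Z$ has a positive definite Hermitian part, to which the Cauchy–Schwarz inequality applies.

The first lemma is the known resolvent estimate [14], in the form that we need.

**Lemma 2.1.** *All $a_u$ and $d_v$ lie in $\Omega$. For $\lambda\notin\Omega$, the inverse $F(\lambda)=X(\lambda)^{-1}=[F_{ij}]$ exists, and*

$$
\|(\lambda-T_j)^{-1}\|\le\sigma(\lambda)^{-1},\qquad\|F_{ij}(\lambda)\|\le\|X(\lambda)\|\,\sigma(\lambda)^{-2}.\tag{2.5}
$$

*Moreover, for each unit $x\in\mathbb C^n$ there is a single pair $(u,v)$ such that*

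$$
\|x^*F_{11}(\lambda)\|\le\frac{|\lambda-d_v|}{|p_{u,v}(\lambda)|},\qquad\|x^*F_{12}(\lambda)\|\le\frac{\|X(\lambda)\|}{|p_{u,v}(\lambda)|}.\tag{2.6}
$$

*Proof.* Suppose, by symmetry, that $U$ is constant. Since $m,n\ge2$, either of $u,v$ can be completed to a pair with $u^*Uv=0$. Hence $a_u,d_v\in\Omega$, which gives the first bound in (2.5).

Let $X(\lambda)z=(w_1,w_2)$, and write $z=(\xi_1u,\xi_2v)$ with unit vectors $u,v$. Multiplying the block rows by $u^*$ and $v^*$ and solving, we get

$$
\begin{bmatrix}\xi_1\\\xi_2\end{bmatrix}=\frac1{p_{u,v}(\lambda)}\begin{bmatrix}\lambda-d_v&u^*U(\lambda)v\\v^*L(\lambda)u&\lambda-a_u\end{bmatrix}\begin{bmatrix}u^*w_1\\v^*w_2\end{bmatrix}.\tag{2.7}
$$

Since $|p_{u,v}(\lambda)|\ge\sigma(\lambda)^2$, this proves invertibility and the second bound. Applying (2.7) to the transposed pencil with right-hand side $(\bar x,0)$ gives (2.6). ∎

**Lemma 2.2.** *Let $c\in\Omega$ and $\|w\|=1$. The function $G(\lambda)=(\lambda-c)\,w^*F_{11}(\lambda)w$ has no zeros outside $\Omega$. It has a logarithm that is analytic there and at infinity, with $|\operatorname{Im}\log G|<2\pi$.*

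*Proof.* Use (2.7) with right-hand side $(w,0)$. The solution is nonzero, so $u^*w\ne0$, $\xi_1\ne0$, and

$$
G(\lambda)=|u^*w|^2\,\frac{(\lambda-c)(\lambda-d_v)}{p_{u,v}(\lambda)}.
$$

Thus $\vartheta(\lambda)=\theta_\lambda(c)+\theta_\lambda(d_v)-\Theta_\lambda(p_{u,v})$ is an argument of $G(\lambda)$, and $|\vartheta|<2\pi$.

The vectors $u,v$ are determined by $\lambda$ up to unimodular factors, unless $\xi_2=0$. In that case $v$ is arbitrary. The value $\vartheta$ then depends continuously on $v$ and lies in a discrete set, so it is independent of $v$. Hence $\vartheta(\lambda)$ is well defined.

If $\lambda_j\to\lambda$, every limit point of the corresponding pairs is an admissible pair for $\lambda$. So $\vartheta$ is continuous. Finally, $\vartheta\to0$ and $G\to1$ at infinity. ∎

**Lemma 2.3.** *Let $(p_0,a_0,d_0)$ and $(p_1,a_1,d_1)$ be the triples of two pairs $(u_0,v_0)$ and $(u_1,v_1)$. For $\lambda\notin\Omega$,*

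$$
2\big(\Theta_\lambda(p_0)-\Theta_\lambda(p_1)\big)<3\pi+\theta_\lambda(a_0)-\theta_\lambda(a_1).
$$

*The same holds with $d_0,d_1$ in place of $a_0,a_1$.*

*Proof.* Compress the second block to a two-dimensional subspace containing $v_0$ and $v_1$, so that $m=2$. Define the monic matrix polynomials

$$
\begin{aligned}
Z_u(\lambda)&=(\lambda-a_u)(\lambda-T_2)-Luu^*U,\\
Y(\lambda)&=\det(\lambda-T_2)\,(\lambda-T_1)-U\operatorname{adj}(\lambda-T_2)L.
\end{aligned}
$$

Then $v^*Z_uv=p_{u,v}$. The determinant formula for a rank-one update gives

$$
\det Z_u=(\lambda-a_u)\,c_u,\qquad c_u=u^*Yu.
$$

Since $Z_u(\lambda)$ is invertible outside $\Omega$, every cubic $c_u$ has its zeros in $\Omega$.

For $j=0,1$, let $\tilde v=\tilde v(\lambda)$ be a unit vector with $v_j^*Z_{u_j}(\lambda)\tilde v=0$. It is not parallel to $v_j$, and its span depends continuously on $\lambda$. With $V=[v_j,\tilde v]$, the matrix $V^*Z_{u_j}(\lambda)V$ is triangular. Therefore

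$$
|\det V|^2(\lambda-a_j)\,c_{u_j}(\lambda)=p_j(\lambda)\,p_{u_j,\tilde v}(\lambda).
$$

It follows that

$$
\theta_\lambda(a_j)+\Theta_\lambda(c_{u_j})-\Theta_\lambda(p_j)-\Theta_\lambda(p_{u_j,\tilde v})\in2\pi\mathbb Z.
$$

This expression is continuous on the connected set $\mathbb C\setminus\Omega$ and tends to $0$ at infinity, so it vanishes. Applying (2.3) to $Z_{u_j}$, we obtain

$$
|\theta_\lambda(a_j)+\Theta_\lambda(c_{u_j})-2\Theta_\lambda(p_j)|<\pi\qquad(j=0,1).\tag{2.8}
$$

Applying (2.3) to $Y$ gives $|\Theta_\lambda(c_{u_0})-\Theta_\lambda(c_{u_1})|<\pi$. These three inequalities prove the first assertion, and the second follows by symmetry. ∎

Now fix $\varepsilon>0$ and put

$$
\Gamma=\{\lambda:\sigma(\lambda)=\varepsilon\},\qquad\mu=\max_{\lambda\in\Gamma}\|X(\lambda)\|.
$$

The curve $\Gamma$ is convex and of class $C^{1,1}$, with outward normal $\nu$. Since $X(\lambda)-X(\lambda')=(\lambda-\lambda')M$ and $\|M\|\ge1$,

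$$
\operatorname{diam}\Gamma\le\|M\|\operatorname{diam}\Gamma\le2\mu.\tag{2.9}
$$

Divide $\Gamma$ into 200 arcs, called *sides*, on each of which $\nu$ turns through the angle $\omega=\pi/100$.

**Lemma 2.4.** *There is a set $\Xi\subset\Gamma$ of at most 600 points, containing the endpoints of all sides, with the following property. Let $\lambda\in\Gamma$, let $(u,v)$ be any pair, and let $r$ be the distance from $\lambda$ to the farther zero of $p_{u,v}$. Then*

$$
\max\{|\lambda-a_u|,|\lambda-d_v|\}\le200r\qquad\text{or}\qquad\operatorname{dist}(\lambda,\Xi)\le100r.\tag{2.10}
$$

*Proof.* Parametrize one side counterclockwise by arc length, as $\lambda(t)$ with $0\le t\le l$. Call $(t,u,v)$ *bad* if the first alternative fails at $\lambda(t)$ and the interval $[t-100r,\,t+100r]$ lies in $[0,l]$.

For such a triple, let $\lambda'=\lambda(t')$ with $t'\ge t+100r$. The number $\overline{\nu(\lambda')}(\lambda'-\lambda(t))$ has argument in $[\pi/2-\omega,\pi/2]$ and modulus at least $100r\cos\omega$. Both zeros $z$ of $p_{u,v}$ lie within $r$ of $\lambda(t)$, so $\theta_{\lambda'}(z)\ge\pi/2-2\omega$. Hence

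$$
\Theta_{\lambda'}(p_{u,v})\ge\pi-4\omega.
$$

In the same way, $\Theta_{\lambda'}(p_{u,v})\le-\pi+4\omega$ if $t'\le t-100r$.

Suppose that three bad triples have pairwise disjoint intervals. Let $(t,u,v)$ be the middle one, and put $\lambda^\pm=\lambda(t\pm100r)$. Apply Lemma 2.3 at $\lambda^+$ to the middle and right triples, and at $\lambda^-$ to the left and middle triples. Since $|\theta_\lambda|<\pi/2$, we get

$$
\theta_{\lambda^+}(a_u)>\frac\pi2-16\omega,\qquad\theta_{\lambda^-}(a_u)<-\frac\pi2+16\omega.
$$

The directions of $\lambda^+-a_u$ and $\lambda^--a_u$ therefore differ by an angle between $\pi-32\omega>\pi/2$ and $\pi+\omega$. So $a_u$ lies in the disc with diameter $[\lambda^-,\lambda^+]$, and $|\lambda(t)-a_u|\le200r$. The same holds for $d_v$. This contradicts badness.

If bad triples exist, let $t_1$ be the infimum of the right endpoints of their intervals, and $t_2$ the supremum of the left endpoints. An interval containing neither $t_1$ nor $t_2$ would have another interval strictly to its left and another strictly to its right. Thus each interval contains $t_1$ or $t_2$.

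Let $\Xi$ consist of these two points from each side, together with the endpoints of the sides. If the first alternative fails, then either the triple is bad or its interval contains an endpoint of the side. In both cases the second alternative holds. ∎

**Lemma 2.5.** *Let $\zeta\notin\Omega$, $F=F(\zeta)$ and $b=\|X(\zeta)\|\sigma(\zeta)^{-2}$. Let $\|y\|=1$ and $w=U(\zeta)(\zeta-T_2)^{-1}y$. Then*

$$
\|F_{11}w\|\le b,\qquad\|F_{11}\|^{1/2}\,|w^*F_{11}w|^{1/2}\le40b.
$$

*Proof.* The identity $FX=I$ gives $F_{11}w=F_{12}y$, so the first bound follows from (2.5). We next show that

$$
\|F_{11}h\|\,|h^*F_{11}w|\le2b\,|h^*F_{11}h|\qquad(h\in\mathbb C^n).\tag{2.11}
$$

For $h\ne0$, Lemma 2.2 allows us to put $c=h^*F_{11}w/h^*F_{11}h$. The solution of $X(\zeta)z=(-ch,y)$ has first component $z_1=F_{11}w-cF_{11}h$, which is orthogonal to $h$. We may therefore take $u\perp h$ in (2.7), which gives $\|z_1\|\le b$. Hence $|c|\,\|F_{11}h\|\le2b$, and this is (2.11).

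Put $e=\|F_{11}\|$, $q=|w^*F_{11}w|$ and $R=(eq)^{1/2}$. We may assume that $R\ge2b$. Choose a unit vector $w_0$ with $\|F_{11}w_0\|=e$, and let $h=w+(q/R)w_0$. Then

$$
\|F_{11}h\|\ge R-b\ge R/2,\qquad|h^*F_{11}w|\ge q-qb/R\ge q/2.
$$

By (2.4), $|w^*F_{11}w_0|\le b+2R$. Therefore

$$
|h^*F_{11}h|\le2q+(q/R)(2b+2R)\le5q.
$$

Substituting into (2.11) gives $Rq/4\le10bq$. ∎

We now subdivide $\Gamma$ by repeated bisection. Generation $j$ consists of $2^j$ arcs of length $2^{-j}|\Gamma|$. We stop at the generation whose arcs have length in $[\varepsilon,2\varepsilon)$.

An arc $J$ of length $s$ is *regular* if $\operatorname{dist}(J,\Xi)\ge s$. A regular arc lies in one side, and both of its halves are regular. Each generation contains at most $K$ irregular arcs. Indeed, these lie in discs of radius $2s$ about the points of $\Xi$, and a convex curve has length at most $4\pi s$ in such a disc.

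For a regular arc $J$ with midpoint $\lambda_J$, put

$$
\zeta_J=\lambda_J+2s\,\nu(\lambda_J),\qquad\zeta_J'=\lambda_J+3s\,\nu(\lambda_J).
$$

Since $\varepsilon\le s\le\operatorname{diam}\Gamma$, each $\zeta\in\{\zeta_J,\zeta_J'\}$ and $\lambda\in J$ satisfy

$$
2s\le\sigma(\zeta)\le4s,\quad|\zeta-\lambda|\le4s,\quad\operatorname{Re}\overline{\nu(\lambda)}(\zeta-\lambda)\ge s,\quad\|X(\zeta)\|\le7\mu,\tag{2.12}
$$

where the last bound uses (2.9). For a function $\psi$ on $J$, write

$$
[\psi]_J=\Big(\frac1s\int_J|\psi|^{1/12}\,|d\lambda|\Big)^{12}.
$$

This quantity satisfies the triangle inequality up to an absolute factor.

**Lemma 2.6.** *Let $J$ be regular and $\zeta\in\{\zeta_J,\zeta_J'\}$. For all $h,w\in\mathbb C^n$,*

$$
[h^*F_{11}w]_J\le K\Big(|h^*F_{11}(\zeta)w|+|h^*F_{11}(\zeta)h|^{1/2}\,|w^*F_{11}(\zeta)w|^{1/2}\Big).
$$

*Proof.* We use the classical Kolmogorov–Smirnov argument for functions of bounded argument [8]. First let $h=w$ be a unit vector. Take $G$ from Lemma 2.2, with $c$ the point of $\Omega$ nearest to $\lambda_J$. The function $\operatorname{Re}G^{1/6}$ is harmonic outside $\Omega$, including at infinity, and $|G|^{1/6}\le2\operatorname{Re}G^{1/6}$.

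The exterior of $\Gamma$ contains the outer tangent half-plane at each $\lambda\in J$. By monotonicity of Green functions, its Poisson kernel at $(\zeta,\lambda)$ is at least that of the half-plane, namely

$$
\frac{\operatorname{Re}\overline{\nu(\lambda)}(\zeta-\lambda)}{\pi|\zeta-\lambda|^2}\ge\frac1{16\pi s}.
$$

Consequently $\int_J|G|^{1/6}|d\lambda|\le Ks\,|G(\zeta)|^{1/6}$.

On $J$ we have $|\lambda-\lambda_J|\le|\lambda-c|+\varepsilon\le2|\lambda-c|$, so $\int_J|\lambda-c|^{-1/6}|d\lambda|\le Ks^{5/6}$. Since $|\zeta-c|\le4s$, the Cauchy–Schwarz inequality gives

$$
[w^*F_{11}w]_J\le K\,|w^*F_{11}(\zeta)w|.
$$

For general nonzero $h,w$, replace them by $h/t,\,tw$ with $t>0$ chosen so that $|h^*F_{11}(\zeta)h|=|w^*F_{11}(\zeta)w|$. Apply the last estimate to the four vectors $w+i^jh$, bound their values at $\zeta$ by (2.4), and use the polarization identity. ∎

**Lemma 2.7.** *Let $J$ be a regular arc of length $s$, and let $x,y$ be unit vectors of the appropriate sizes. Each of the functions*

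$$
\begin{aligned}
\psi_0(\lambda)&=x^*F_{11}(\lambda)y,\\
\psi_1(\lambda)&=x^*(\zeta_J-T_1)^{-1}(\lambda-T_1)F_{12}(\lambda)y,\\
\psi_2(\lambda)&=x^*F_{12}(\lambda)(\lambda-T_2)(\zeta_J-T_2)^{-1}y
\end{aligned}
$$

*satisfies*

$$
\int_J|\psi_i|\,|d\lambda|\le K\frac\mu\varepsilon\Big(\frac\varepsilon s\Big)^{1/12}.
$$

*Proof.* By symmetry it suffices to treat $\psi_0$ and $\psi_2$. Since

$$
\int_J|\psi|\,|d\lambda|\le s\,[\psi]_J^{1/12}\big(\max_J|\psi|\big)^{11/12},
$$

it is enough to prove

$$
\max_J|\psi_i|\le\frac{K\mu}{\varepsilon s},\qquad[\psi_i]_J\le\frac{K\mu}{s^2}.\tag{2.13}
$$

Let $\lambda\in J$, and take the pair in (2.6). We have $|p_{u,v}(\lambda)|\ge\varepsilon r$. Hence (2.10) gives

$$
\|x^*F_{11}(\lambda)\|\le\frac{200}\varepsilon\qquad\text{or}\qquad\max\{\|x^*F_{11}(\lambda)\|,\|x^*F_{12}(\lambda)\|\}\le\frac{100\mu}{\varepsilon s}.
$$

As $s\le2\mu$, the first bound in (2.13) follows for $\psi_0$. For $\psi_2$, the identity $FX=I$ provides a second expression,

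$$
\psi_2(\lambda)=x^*F_{11}(\lambda)U(\lambda)(\zeta_J-T_2)^{-1}y.\tag{2.14}
$$

In the first alternative we use (2.14) and $\|(\zeta_J-T_2)^{-1}\|\le1/(2s)$. In the second we use the definition of $\psi_2$ and $\|(\lambda-T_2)(\zeta_J-T_2)^{-1}\|\le3$. Either way the first bound in (2.13) holds.

The second bound for $\psi_0$ follows from Lemma 2.6, (2.5) and (2.12). For $\psi_2$, interpolate the affine function $U$:

$$
U(\lambda)=l(\lambda)U(\zeta_J)+l'(\lambda)U(\zeta_J'),\qquad|l|,|l'|\le4\ \text{ on }J.
$$

Also, $(\zeta_J-T_2)^{-1}y=(\zeta_J'-T_2)^{-1}y'$ with $\|y'\|\le3/2$. Thus (2.14) becomes

$$
\psi_2=l\,x^*F_{11}w+l'\,x^*F_{11}w',
$$

where $w=U(\zeta_J)(\zeta_J-T_2)^{-1}y$ and $w'=U(\zeta_J')(\zeta_J'-T_2)^{-1}y'$. Apply Lemmas 2.6 and 2.5 at $\zeta_J$ to the first term, and at $\zeta_J'$ to the second. At both points $b\le K\mu/s^2$, which completes the proof. ∎

For unit vectors $x\in\mathbb C^n$, $y\in\mathbb C^m$ and a regular arc $J$ of length $s$, define

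$$
x_J^*=s\,x^*(\zeta_J-T_1)^{-1},\qquad y_J=s\,(\zeta_J-T_2)^{-1}y.
$$

For an irregular arc, put $x_J=x$ and $y_J=y$.

**Lemma 2.8.** *In each generation, $\sum_J\|x_J\|^2\le K$ and $\sum_J\|y_J\|^2\le K$.*

*Proof.* By symmetry we consider only $y_J$. The irregular arcs contribute at most $K$. For the others we use the positivity of the double-layer kernel, as in [7].

Let $\Gamma'=\{\sigma=\varepsilon+2s\}$ and $z(\lambda)=(\lambda-T_2)^{-1}y$. On $\Gamma'$, (2.2) gives

$$
2s\|z\|^2\le\operatorname{Re}\bar\nu\,z^*(\lambda-T_2)z=\operatorname{Re}\nu\,y^*z.
$$

Since $d\lambda=i\nu\,|d\lambda|$, the right-hand side has integral $2\pi$ over $\Gamma'$.

The points $\lambda+2s\nu(\lambda)$, $\lambda\in J$, form non-overlapping arcs $J'\subset\Gamma'$ of length at least $s$. Each point of $J'$ lies within $5s$ of $\zeta_J$, so the resolvent identity gives $\|y_J\|\le4s\|z\|$ on $J'$. Hence

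$$
\sum_{J\text{ regular}}\|y_J\|^2\le16s\int_{\Gamma'}\|z\|^2|d\lambda|\le16\pi.\qquad∎
$$

We can now prove the main result. The pointwise estimate (2.5) bounds the integral below only by a multiple of $\mu|\Gamma|/\varepsilon^2$.

**Theorem 2.1.** *Let $X(\lambda)=\lambda M-N$ be a triangular pencil with $m,n\ge2$, and let $\Omega$ be a compact convex set containing $W^2(X)$. Let $\varepsilon>0$, $\Gamma=\{\lambda:\operatorname{dist}(\lambda,\Omega)=\varepsilon\}$ and $\mu=\max_\Gamma\|X\|$. There is an absolute constant $K$ such that*

$$
\int_\Gamma|x^*X(\lambda)^{-1}y|\,|d\lambda|\le K\frac\mu\varepsilon\tag{2.15}
$$

*for all unit vectors $x,y\in\mathbb C^{n+m}$. Consequently, for $T=M^{-1}N$ and every function $\phi$ analytic on and inside $\Gamma$,*

$$
\|\phi(T)\|\le K\|M\|\,\frac\mu\varepsilon\,\max_\Gamma|\phi|.\tag{2.16}
$$

*Proof.* By symmetry it suffices to prove (2.15) for the blocks $F_{11}$ and $F_{12}$.

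*The block $F_{11}$.* The curve $\Gamma$ is the union of the maximal regular arcs and the irregular arcs of the last generation. By (2.5), the latter contribute at most $K\mu/\varepsilon$. A maximal regular arc has an irregular parent, so each generation contains at most $K$ of them. Lemma 2.7 bounds their total contribution by

$$
K\frac\mu\varepsilon\sum_s(\varepsilon/s)^{1/12}\le K\frac\mu\varepsilon,
$$

where $s$ runs over the arc lengths of the generations.

*The block $F_{12}$.* We use a telescoping sum, similar in spirit to the Littlewood–Paley treatment of double operator integrals due to Peller. For regular $J$ and $i=1,2$, put

$$
P_J^{(i)}(\lambda)=(\zeta_J-\lambda)(\zeta_J-T_i)^{-1}=I-(\zeta_J-T_i)^{-1}(\lambda-T_i).
$$

For irregular $J$, put $P_J^{(i)}=I$. Define

$$
\Psi_J=x^*P_J^{(1)}F_{12}P_J^{(2)}y.
$$

On $J$, the vectors $x^*P_J^{(1)}$ and $P_J^{(2)}y$ equal $x_J^*$ and $y_J$ times a scalar function of modulus at most 4.

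The whole curve is irregular, so $\Psi_\Gamma=x^*F_{12}y$. Writing $\hat J$ for the parent of $J$, we obtain

$$
\int_\Gamma|x^*F_{12}y|\,|d\lambda|\le\sum_{J\text{ last}}\int_J|\Psi_J|\,|d\lambda|+\sum_{J\ne\Gamma}\int_J|\Psi_{\hat J}-\Psi_J|\,|d\lambda|.
$$

By (2.5) and Lemma 2.8, the sum over the last generation is at most

$$
K\frac\mu\varepsilon\sum_J\|x_J\|\|y_J\|\le K\frac\mu\varepsilon.
$$

In the second sum, the terms with $J$ irregular vanish. For regular $J$ of length $s$, the resolvent identity gives

$$
P_{\hat J}^{(i)}-P_J^{(i)}=E_i\,(\zeta_J-T_i)^{-1}(\lambda-T_i),
$$

where $E_i=I$ if $\hat J$ is irregular, and $E_i=(\zeta_{\hat J}-\zeta_J)(\zeta_{\hat J}-T_i)^{-1}$ otherwise. All three factors commute. The vectors $x^*E_1$ and $E_2y$ equal $x_{\hat J}^*$ and $y_{\hat J}$ times a constant of modulus at most 4. Now

$$
\Psi_{\hat J}-\Psi_J=x^*\big(P_{\hat J}^{(1)}-P_J^{(1)}\big)F_{12}P_{\hat J}^{(2)}y+x^*P_J^{(1)}F_{12}\big(P_{\hat J}^{(2)}-P_J^{(2)}\big)y.
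$$

Up to bounded scalar factors, these two terms have the forms $\psi_1$ and $\psi_2$ with constant vectors. Lemma 2.7 gives

$$
\int_J|\Psi_{\hat J}-\Psi_J|\,|d\lambda|\le K\frac\mu\varepsilon\Big(\frac\varepsilon s\Big)^{1/12}\big(\|x_{\hat J}\|+\|x_J\|\big)\|y_{\hat J}\|.
$$

By Lemma 2.8 and the Cauchy–Schwarz inequality, one generation contributes at most $K(\mu/\varepsilon)(\varepsilon/s)^{1/12}$. Summing this geometric series proves (2.15).

Finally, (2.16) follows from

$$
\phi(T)=\frac1{2\pi i}\oint_\Gamma\phi(\lambda)X(\lambda)^{-1}M\,d\lambda.\qquad∎
$$

## 3. Several Power Bounds

Apply (2.16) with $\phi(\lambda)=\lambda^k$, $\Omega=\{|\lambda|\le\rho\}$ and $\varepsilon=\rho/k$, and let $\rho$ decrease to $\rho_2$. For every triangular pencil and every $k\ge1$ we obtain

$$
\|T^k\|\le K\|M\|\big(\rho_2\|M\|+\|N\|\big)\,k\rho_2^{k-1},\tag{3.1}
$$

with the convention $0^0=1$. We consider three cases.

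**Case I: the GLHSS iteration.**

**Theorem 3.1.** *Let $m,n\ge2$. Let $H,C,Q_2$ be Hermitian positive definite, $Q_1$ Hermitian positive semi-definite, and $Q_3$ arbitrary. Suppose that the largest modulus $\rho_2$ of a zero of the polynomials (2.1) is at most 1. Then the errors of Algorithm 2.1 satisfy*

$$
\|e_k\|_{\mathcal D}\le K\big(1+\|\hat Q_3\|\big)^2\,k\rho_2^{k-1}\|e_0\|_{\mathcal D}\qquad(k\ge1).
$$

*If $Q_3=tB$, the factor $(1+\|\hat Q_3\|)^2$ may be replaced by $(1+|t|)^2$.*

*Proof.* By (2.1), $|v^*\hat Bu|^2\le\operatorname{Re}p_{u,v}(1)\le4$, so $\|\hat B\|\le2$. By Lemma 2.1, $\|T_j\|\le2w(T_j)\le2$. Hence $\|M\|$ and $\|N\|$ are at most $K(1+\|\hat Q_3\|)$, and (3.1) applies. ∎

Unlike [9, Theorem 2.1], this theorem needs no relation between $C$ and $Q_2$, and $B^*Q_2^{-1}Q_3$ need not be Hermitian. Its hypothesis concerns all pairs $(u,v)$, so it can be checked from bounds on Rayleigh quotients without knowing any eigenvector. For example, if $Q_3=0$ and $Q_2-C$ is positive semi-definite, then

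$$
\rho_2\le\max\big\{1-\lambda_{\min}(Q_2^{-1}C),\ w(I-\hat A)+\|\hat B\|^2\big\}.
$$

To see this, put $\eta=|v^*\hat Bu|^2$. A zero $\lambda$ with $|\lambda|>d_v\ge0$ satisfies $a_u=\lambda\big(1+\eta/(\lambda-d_v)\big)$. Since $\operatorname{Re}(\lambda-d_v)^{-1}\ge-1/|\lambda|$, we get $|\lambda|\le|a_u|+\eta$.

**Case II: an arbitrary two-by-two block matrix.** Here $M=I$, and $W^2(X)$ is the usual quadratic numerical range $W^2(T)$.

**Theorem 3.2.** *Let $T$ be a two-by-two block matrix with square diagonal blocks of order at least two. Let $\rho_2$ and $\alpha_2$ be the largest modulus and the largest real part of a point of $W^2(T)$. Then, for $k\ge1$ and $t\ge0$,*

$$
\|T^k\|\le Kk\rho_2^{k-1}\|T\|,\qquad\|e^{tT}\|\le K(1+t\|T\|)\,e^{t\alpha_2}.
$$

*Proof.* The first bound is (3.1), because $\rho_2\le\|T\|$. For the second, with $t>0$, apply (2.16) with $\Omega=\operatorname{conv}W^2(T)$ and $\varepsilon=1/t$. Then $\mu\le2\|T\|+1/t$. ∎

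**Case III: more than two blocks.** Let $T=[T_{ij}]_{i,j=1}^\ell$. For a tuple $\mathbf u=(u_1,\dots,u_\ell)$ of unit vectors, put $T_{\mathbf u}=[u_i^*T_{ij}u_j]$. The eigenvalues of all the $T_{\mathbf u}$ form the block numerical range $W^\ell(T)$. The resolvent estimate of Tretter and Wagenhofer [22] gives a power bound with the factor $k^\ell$, while a block Jordan matrix requires the factor $k^{\ell-1}$. The latter exponent is the right one.

**Theorem 3.3.** *Let $\ell\ge2$, and let the diagonal blocks of $T$ be square of order at least two. Suppose that $W^\ell(T)\subset\{|\lambda|\le\rho\}$, where $0<\rho\le\|T\|$. Then*

$$
\|T^k\|\le K_\ell\,k^{\ell-1}\log(k+1)\,\rho^{k-\ell+1}\|T\|^{\ell-1}\qquad(k\ge1),
$$

*where $K_\ell$ depends only on $\ell$.*

*Proof.* In this proof $K$ may depend on $\ell$. Normalize $\|T\|=1$, and take $\Omega=\{|\lambda|\le\rho\}$ and $\varepsilon=\rho/k$. For a nonempty index set $S$, let $p^S_{\mathbf u}$ be the corresponding principal minor of $\lambda-T_{\mathbf u}$. Write $p_{\mathbf u}$ for the full determinant.

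*Step 1: the analogue of Lemma 2.3.* Suppose that all $p^S_{\mathbf u}$ have their zeros in $\Omega$, where $|S|\ge2$. Let $j\in S$, and fix a two-dimensional subspace of block $j$. Compress $\lambda-T$ to this subspace and to the vectors $u_i$, $i\in S\setminus j$. Let $c_{\mathbf u}$ be the determinant of the compression, and let $Z$ be $p_{\mathbf u}^{S\setminus j}$ times its Schur complement onto the subspace.

Then $Z$ is a monic $2\times2$ matrix polynomial. For unit $u_j$ in the subspace,

$$
u_j^*Zu_j=p^S_{\mathbf u},\qquad\det Z=p_{\mathbf u}^{S\setminus j}c_{\mathbf u}.
$$

Thus $p_{\mathbf u}^{S\setminus j}$ and $c_{\mathbf u}$ have their zeros in $\Omega$. By downward induction this holds for all principal minors. In particular, the numerical ranges of the $T_{ii}$ lie in $\Omega$.

The proof of (2.8) now gives

$$
|\Theta_\lambda(p_{\mathbf u}^{S\setminus j})+\Theta_\lambda(c_{\mathbf u})-2\Theta_\lambda(p^S_{\mathbf u})|<\pi.
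$$

Given two tuples $\mathbf u,\mathbf u'$, choose the subspace to contain $u_j$ and $u_j'$. As a function of any one of its $|S|-1$ vectors, $c_{\mathbf u}$ is the quadratic form of a monic matrix polynomial. Changing one vector at a time and using (2.3), we get $|\Theta_\lambda(c_{\mathbf u})-\Theta_\lambda(c_{\mathbf u'})|<(|S|-1)\pi$. Therefore the defects

$$
\eta_S=|S|\pi-\Theta_\lambda(p^S_{\mathbf u})+\Theta_\lambda(p^S_{\mathbf u'})
$$

satisfy $\eta_{S\setminus j}\le2\eta_S$.

*Step 2: the analogue of Lemma 2.4.* Let $r$ be the distance from $\lambda\in\Gamma$ to the farthest zero of $p_{\mathbf u}$. Repeat the proof of Lemma 2.4 with $\omega=2^{-\ell-4}\pi/\ell$ and intervals of half-length $2r/\omega$.

Given three disjoint intervals, the defect of the full index set at $\lambda^\pm$ is at most $4\ell\omega$. By Step 1, every $\eta_S$ is at most $\pi/8$ there. Each zero $z$ of each principal minor of the middle tuple thus satisfies $\theta_{\lambda^+}(z)\ge3\pi/8$ and $\theta_{\lambda^-}(z)\le-3\pi/8$. So it lies in the disc with diameter $[\lambda^-,\lambda^+]$.

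As before, we obtain a set $\Xi$ of at most $K$ points such that, for all $\lambda\in\Gamma$ and all $\mathbf u$,

$$
|p^S_{\mathbf u}(\lambda)|\le(Kr)^{|S|}\ \text{ for all }S,\qquad\text{or}\qquad\operatorname{dist}(\lambda,\Xi)\le Kr.\tag{3.2}
$$

*Step 3: the adjugate.* Assume the first alternative, and put $Y=\lambda-T_{\mathbf u}$. Note that $\|Y\|\le3$ and $r\le3$. The diagonal entries of $\operatorname{adj}Y$ are at most $Kr$ in modulus. We claim that each column has at most one entry exceeding $Kr$ in modulus.

Let $\gamma>0$ be the largest geometric mean of the moduli of the entries of $Y$ along a cycle, loops included. Let $t_i$ be the largest modulus of a product of entries of $Y/\gamma$ along a walk starting at $i$, the empty walk included. The matrix $[t_i^{-1}Y_{ij}t_j/\gamma]$ has entries of modulus at most 1 and a cycle product of modulus 1.

Such matrices form a compact set. Each has a nonzero principal minor, namely the one on the vertices of a shortest nonzero cycle. Hence

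$$
\gamma\le K\max_S|p^S_{\mathbf u}(\lambda)|^{1/|S|}\le Kr.
$$

For $i\ne j$, each term of $(\operatorname{adj}Y)_{ij}$ is a product along a path from $i$ to $j$ and along cycles covering the remaining indices. Terms containing a cycle are at most $Kr$. Two paths through all indices, starting at different indices $i$ and $i'$, together contain a closed walk from $i$ to $i'$ and back. The product of the two terms is therefore at most $Kr^2$. This proves the claim.

*Step 4: summation.* Let $F=(\lambda-T)^{-1}$, and let $y$ be a unit vector in block $j$. As in (2.7), there is a single tuple for which

$$
\|F_{ij}y\|\le\frac{|(\operatorname{adj}Y)_{ij}|}{\varepsilon^{\ell-1}r}\qquad(i=1,\dots,\ell).
$$

In particular, $\|F\|\le K\varepsilon^{-\ell}$ on $\Gamma$. On a regular arc $J$ of length $s$ we have, for $i\ne j$,

$$
\|F_{jj}\|+\|(\zeta_J-T_{ii})^{-1}(\lambda-T_{ii})F_{ij}\|\le K\varepsilon^{1-\ell}/s.\tag{3.3}
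$$

In the second alternative of (3.2) this is immediate. In the first, Step 3 shows that $\|F_{jj}y\|\le K\varepsilon^{1-\ell}$. It also shows that the same bound holds either for $F_{ij}y$ or for all $F_{i'j}y$ with $i'\ne i$. In the latter case we use

$$
(\lambda-T_{ii})F_{ij}=\sum_{i'\ne i}T_{ii'}F_{i'j}.
$$

Now repeat the proof of Theorem 2.1, using (3.3) and its transposed form in place of Lemma 2.7. Each generation contributes at most $K\varepsilon^{1-\ell}$ to $\int_\Gamma|x^*Fy|\,|d\lambda|$, and there are at most $K\log(k+1)$ generations. Cauchy's formula for $T^k$ completes the proof. ∎

## 4. Bounds for Preconditioned Krylov Subspace Methods

We return to two blocks. Let $\Omega$ have diameter $\Delta>0$, and write $\|\phi\|_\Omega=\max_\Omega|\phi|$. For $k\ge1$, the Markov constant of $\Omega$ is

$$
\kappa_k(\Omega)=\max\{\|\phi'\|_\Omega:\ \deg\phi\le k,\ \|\phi\|_\Omega\le1\}.
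$$

It equals $k/\rho$ for a disc of radius $\rho$. In general, $1/\Delta\le\kappa_k(\Omega)\le4k^2/\Delta$. The upper bound follows from Markov's inequality, since every point of $\Omega$ lies on a segment in $\Omega$ of length at least $\Delta/2$.

**Theorem 4.1.** *Let $X(\lambda)=\lambda M-N$ be a triangular pencil, and let $\Omega\supset W^2(X)$ be compact and convex, with more than one point. Put $\mu_0=\max_\Omega\|X\|$. Every polynomial $\phi$ of degree at most $k$, where $k\ge1$, satisfies*

$$
\|\phi(T)\|\le K\|M\|\,\mu_0\,\kappa_k(\Omega)\,\|\phi\|_\Omega.\tag{4.1}
$$

*Proof.* Take $\varepsilon=1/\kappa_k(\Omega)$. Since $\|\phi^{(j)}\|_\Omega\le\kappa_k(\Omega)^j\|\phi\|_\Omega$, Taylor's formula gives $\max_\Gamma|\phi|\le e\|\phi\|_\Omega$. As in (2.9), $\|M\|\Delta\le2\mu_0$. Hence $\mu\le\mu_0+\varepsilon\|M\|\le3\mu_0$, and (2.16) applies. ∎

The GLHSS-preconditioned matrix is $\mathcal M^{-1}\mathcal A=\mathcal D^{-1/2}(I-T)\mathcal D^{1/2}$. The minimizing property of GMRES therefore gives the following result.

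**Corollary 4.1.** *Let $\Omega$ be a compact convex set with more than one point that contains the zeros of all the polynomials (2.1). Apply GMRES, in the $\mathcal D$ inner product, to (1.1) preconditioned from the left by $\mathcal M$. The preconditioned residuals satisfy*

$$
\frac{\|r_k\|_{\mathcal D}}{\|r_0\|_{\mathcal D}}\le K\|M\|\,\mu_0\,\kappa_k(\Omega)\min_{\deg\phi\le k,\ \phi(1)=1}\|\phi\|_\Omega\qquad(k\ge1).
$$

The minimum decays geometrically whenever $1\notin\Omega$, even if the stationary iteration diverges. Thus the location of the roots of the scalar equations gives a GMRES bound that involves neither the dimension nor the conditioning of an eigenvector basis.

## 5. Examples

**Example 5.1** (Sharpness for every convex set). Fix $\Omega$ and $k$ as in Theorem 4.1. Choose $\phi$ of degree at most $k$ and $z\in\Omega$ with $\|\phi\|_\Omega=1$ and $|\phi'(z)|=\kappa_k(\Omega)$. For $\beta\ge\Delta$, let

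$$
M=I,\qquad T=\begin{bmatrix}zI&\beta I\\0&zI\end{bmatrix}.
$$

Then $W^2(T)=\{z\}$ and $\mu_0\le2\beta$, while

$$
\|\phi(T)\|\ge\beta|\phi'(z)|\ge\tfrac12\mu_0\,\kappa_k(\Omega).
$$

So for $M=I$, the bound (4.1) is optimal up to an absolute constant, for every $\Omega$ and every $k$. Matrices of the same form show that the factors $k$ and $t\|T\|$ in Theorem 3.2 are necessary.

**Example 5.2** (Sharpness for GLHSS). Let $m=n$ and $1/3<\rho<1$, and take

$$
A=C=(1-\rho)I,\quad B=2\sqrt\rho\,I,\quad Q_1=\rho I,\quad Q_2=I,\quad Q_3=0.
$$

Then $\mathcal D=I$ and $p_{u,v}(\lambda)=(\lambda-\rho)^2+4\rho|u^*v|^2\lambda$. All zeros have modulus $\rho$, so $\rho_2=\rho$. The iteration matrix is

$$
T=\begin{bmatrix}\rho I&-2\sqrt\rho\,I\\2\rho^{3/2}I&-3\rho I\end{bmatrix},\qquad(T+\rho I)^2=0.
$$

Hence $T^k=(-\rho)^kI+k(-\rho)^{k-1}(T+\rho I)$, and

$$
\|T^k\|\ge2\sqrt\rho\,k\rho^{k-1}\ge k\rho_2^{k-1}.
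$$

The order in Theorem 3.1 is therefore attained at every step. Here $w(T)\ge3\rho>1$, so Berger's inequality does not even show convergence.

**Example 5.3** (Block scaling does not reduce the problem to the numerical range). Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, and put

$$
T=\begin{bmatrix}I+i\sigma_2&\sigma_1-I\\-\sigma_1-I&I+i\sigma_3\end{bmatrix}.
$$

If $0\in W^2(T)$, there is a nonzero $z=(z_1,z_2)$ with $z_j^*(Tz)_j=0$ for $j=1,2$. Since $\operatorname{Re}z^*Tz=\|z_1-z_2\|^2$, this forces $z_1=z_2$. It then forces $z_1^*\sigma_jz_1=0$ for $j=1,2,3$, which is impossible. Thus $0\notin W^2(T)$.

However, for all complex $g_1,g_2$, the compression of $\operatorname{diag}(g_1I,g_2I)\,T$ to the subspace $z_1=z_2$ has trace zero. So no multiplication of the block rows by scalars removes $0$ from the ordinary numerical range.

## 6. Conclusion

For two-by-two block triangular splittings with Hermitian positive definite diagonal blocks of order at least two, the scalar quadratic equations control powers and polynomials of the iteration matrix in every dimension. The only additional growth factor is the one already forced by a $2\times2$ Jordan block. This gives error bounds at every step for GLHSS and for GLHSS-preconditioned GMRES, with any positive definite $C$ and any $Q_3$.

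We have not optimized $K$, and the value produced by the proof is large. If $C$ is singular, then $1\in W^2(X)$, and the bounds give no decay. It remains open whether the logarithm in Theorem 3.3 can be removed for three or more blocks, and whether the convexity of $\Omega$ can be dropped.

## References

[1] Z.-Z. Bai, B.N. Parlett and Z.-Q. Wang, On generalized successive overrelaxation methods for augmented linear systems, *Numer. Math.*, 102 (2005), 1–38.

[2] Z.-Z. Bai and Z.-Q. Wang, On parameterized inexact Uzawa methods for generalized saddle point problems, *Linear Algebra Appl.*, 428 (2008), 2900–2932.

[3] M. Benzi, G.H. Golub and J. Liesen, Numerical solution of saddle point problems, *Acta Numer.*, 14 (2005), 1–137.

[4] J.H. Bramble, J.E. Pasciak and A.T. Vassilev, Uzawa type algorithms for nonsymmetric saddle point problems, *Math. Comp.*, 69 (2000), 667–689.

[5] M. Crouzeix, Numerical range and functional calculus in Hilbert space, *J. Funct. Anal.*, 244 (2007), 668–690.

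[6] M. Crouzeix and C. Palencia, The numerical range is a $(1+\sqrt2)$-spectral set, *SIAM J. Matrix Anal. Appl.*, 38 (2017), 649–655.

[7] B. Delyon and F. Delyon, Generalization of von Neumann's spectral sets and integral representation of operators, *Bull. Soc. Math. France*, 127 (1999), 25–41.

[8] P.L. Duren, *Theory of $H^p$ Spaces*, Academic Press, New York, 1970.

[9] H.-T. Fan and B. Zheng, The generalized local Hermitian and skew-Hermitian splitting iteration methods for the non-Hermitian generalized saddle point problems, *J. Comput. Math.*, 32 (2014), 312–331.

[10] A. Frommer, B. Jacob, K. Kahl, C. Wyss and I. Zwaan, Krylov type methods for linear systems exploiting properties of the quadratic numerical range, *Electron. Trans. Numer. Anal.*, 53 (2020), 541–561.

[11] A. Greenbaum, V. Pták and Z. Strakoš, Any nonincreasing convergence curve is possible for GMRES, *SIAM J. Matrix Anal. Appl.*, 17 (1996), 465–469.

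[12] M.-Q. Jiang and Y. Cao, On local Hermitian and skew-Hermitian splitting iteration methods for generalized saddle point problems, *J. Comput. Appl. Math.*, 231 (2009), 973–982.

[13] S. Jin, The numerical range is a 2-spectral set, Preprints.org, 2026, doi:10.20944/preprints202607.1919.v4.

[14] H. Langer, A. Markus, V. Matsaev and C. Tretter, A new concept for block operator matrices: the quadratic numerical range, *Linear Algebra Appl.*, 330 (2001), 89–112.

[15] H. Langer and C. Tretter, Spectral decomposition of some nonselfadjoint block operator matrices, *J. Operator Theory*, 39 (1998), 339–359.

[16] R.J. LeVeque and L.N. Trefethen, On the resolvent condition in the Kreiss matrix theorem, *BIT*, 24 (1984), 584–591.

[17] E. Lorist and F.L. Schwenninger, A solution to Crouzeix's conjecture, arXiv:2608.03841, 2026.

[18] G. Lumer and R.S. Phillips, Dissipative operators in a Banach space, *Pacific J. Math.*, 11 (1961), 679–698.

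[19] C. Pearcy, An elementary proof of the power inequality for the numerical radius, *Michigan Math. J.*, 13 (1966), 289–291.

[20] M.N. Spijker, S. Tracogna and B.D. Welfert, About the sharpness of the stability estimates in the Kreiss matrix theorem, *Math. Comp.*, 72 (2003), 697–713.

[21] C. Tretter, The quadratic numerical range of an analytic operator function, *Complex Anal. Oper. Theory*, 4 (2010), 449–469.

[22] C. Tretter and M. Wagenhofer, The block numerical range of an $n\times n$ block operator matrix, *SIAM J. Matrix Anal. Appl.*, 24 (2003), 1003–1017.

[23] M.-Z. Zhu, A generalization of the local Hermitian and skew-Hermitian splitting iteration methods for the non-Hermitian saddle point problems, *Appl. Math. Comput.*, 218 (2012), 8816–8824.
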